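\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bx}{\mathbf{x}}

\title{On the fastest estimation rates in bounded unimodal models\\ that admit a Wasserstein prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein prior of Li and Rubio can be defined for non-regular models. We determine how non-regular such a model can be, among one-parameter families of uniformly bounded univariate densities that have boundedly many modes and satisfy the continuity equation. We show that, if the prior is locally finite and some estimator converges at rate $r_n$ on a set of positive measure, then $\sum_n n^{-5/2}/r_n<\infty$. For every non-increasing sequence that passes this test, we construct a log-concave family with a flat Wasserstein prior whose posterior contracts uniformly at rate $r_n$. Thus $n^{-3/2}(\log n)^{1+\varepsilon}$ is attained, and $n^{-3/2}\log n$ is not. We also show that the tail order $|\alpha|^{-5/2}$, found by Li and Rubio for the skew-normal distribution, cannot be made lighter by skewing another bounded unimodal density.
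\end{abstract}

\section{Introduction}\label{sec:intro}

A formal rule for selecting a prior is judged partly by the range of models to which it applies. The Jeffreys prior needs the Fisher information, and so it is unavailable in many non-regular problems, such as those in which the support depends on the parameter \citep{shemyakin}. \citet{lirubio} proposed to use the Wasserstein information matrix (WIM) of \citet{lizhao} in its place. The WIM involves derivatives of the distribution function only, and they point to non-regular models as a setting where this is an advantage. They also found that the resulting \emph{Wasserstein prior} for the skewness parameter of the skew-normal distribution has tails of order $|\alpha|^{-5/2}$, against $|\alpha|^{-3/2}$ for the Jeffreys prior \citep{rubioliseo} and $|\alpha|^{-2}$ for the total variation prior \citep{dette}. They left the asymptotic behaviour of the posterior as a question for further study.

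The degree of non-regularity of a model is reflected in the rate at which its parameter can be estimated, and this rate is governed by the Hellinger distance \citep{lecam,beckert}. In the classical examples it is $n^{-1/2}$ for smooth densities and $n^{-1}$ for densities with jumps, while faster rates come from densities with poles \citep{ih}. The information inequalities associated with the WIM do not address this rate, since they concern the sensitivity of an estimator to perturbations of the data rather than its error \citep{lizhao,nishimori,garcia}. The closest tools are inequalities that bound a strong distance by a transport distance. For densities of bounded variation, the inequality between the total variation and Wasserstein-1 distances \citep[see][]{bogachev} gives a limit of $n^{-2}$. Interpolation inequalities with the Wasserstein-2 distance are studied by \citet{cinti}, and \citet{luise} bound the Hellinger distance by the Wasserstein-2 distance after Gaussian smoothing.

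We find the exact limit for uniformly bounded densities with boundedly many modes. A short argument based on the estimate of \citet{luise} shows that the prior mass of an interval is at least a constant times the cube of the Hellinger distance between its ends (Theorem \ref{th:mass}). The skew-normal family is extremal for this bound, which explains the exponent $5/2$ (Theorem \ref{th:skew}). Our main results are Theorems \ref{th:lower} and \ref{th:example}. Under the conditions of Section \ref{sec:setting}, they show that a non-increasing sequence $r_n$ is a rate of estimation in some such model if and only if
\begin{equation}\label{eq:test}
\sum_{n=1}^{\infty}\frac{1}{n^{5/2}\,r_n}<\infty .
\end{equation}
Necessity holds for every estimator. Sufficiency is witnessed by the Wasserstein posterior itself, in a log-concave model with Wasserstein information identically equal to one. In particular, neither boundedness nor log-concavity restricts this posterior to the classical rate $n^{-1}$.

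\section{Wasserstein information and Hellinger distance}\label{sec:setting}

Let $\Theta\subset\R$ be an interval. Let $f_\theta(x)$ be a jointly measurable family of probability density functions (pdfs) on $\R$, with cumulative distribution functions $F(x\mid\theta)$. On $\{f_\theta>0\}$, put $v_\theta=-\partial_\theta F(\cdot\mid\theta)/f_\theta$. The Wasserstein information and the Wasserstein prior are
\begin{equation*}
W(\theta)=\int v_\theta^2 f_\theta\,dx,\qquad \pi_W(\theta)=\sqrt{W(\theta)},
\end{equation*}
where we have set the proportionality constant equal to one. We write $\pi_W(\theta\mid\bx)$ for the posterior density given an \textit{i.i.d.}~sample $\bx=(x_1,\dots,x_n)^\top$, and $H(f,g)^2=\int(\sqrt f-\sqrt g)^2dx$ for the squared Hellinger distance. We use two conditions.

\begin{itemize}
\item[(C1)] The prior $\pi_W$ is integrable on compact subsets of $\Theta$, and the continuity equation
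\begin{equation}\label{eq:ce}
\int\psi\,(f_{\theta'}-f_\theta)\,dx=\int_\theta^{\theta'}\!\!\int\psi'\,v_t f_t\,dx\,dt
\end{equation}
holds for all $\theta<\theta'$ and all bounded Lipschitz functions $\psi$.
\item[(C2)] There are finite constants $M$ and $m$ such that, for every $\theta$, we have $f_\theta\le M$ and each set $\{f_\theta>z\}$, $z>0$, is a union of at most $m$ intervals.
\end{itemize}

Equation \eqref{eq:ce} says that the model can be recovered from the derivative that enters the WIM. For a locally finite prior, it follows by integration by parts whenever $F(x\mid\cdot)$ is locally absolutely continuous and $\partial_\theta F=0$ almost everywhere on $\{f_\theta=0\}$. Condition (C2) holds with $m=1$ for uniformly bounded unimodal densities, and hence for uniformly bounded log-concave ones. It implies that each $f_\theta$, as a function on $\R$, has total variation at most $2mM$.

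\section{Lower bounds}\label{sec:lower}

\subsection{One parameter case}

The first result shows that the Wasserstein prior cannot give too little mass to any interval whose ends are statistically distinguishable.

\begin{theorem}\label{th:mass}
Suppose that (C1) holds and that every $f_\theta$ has total variation at most $V$. Then, for all $\theta<\theta'$,
\begin{equation}\label{eq:mass}
\int_\theta^{\theta'}\pi_W(t)\,dt\ \ge\ \frac{2}{27V}\,H(f_\theta,f_{\theta'})^3 .
\end{equation}
\end{theorem}

A sample of size $n$ separates densities only if their Hellinger distance is at least of order $n^{-1/2}$. When $W$ is bounded, \eqref{eq:mass} therefore excludes uniform rates faster than $n^{-3/2}$. However, \eqref{eq:mass} cannot be close to an equality at all scales around a typical parameter value. The next result quantifies the loss.

\begin{theorem}\label{th:lower}
Suppose that (C1) and (C2) hold. Let $r_n>0$, and let $\hat\theta_n$ be any sequence of estimators. If $\hat\theta_n-\theta=O_{P_\theta}(r_n)$ for every $\theta$ in a set of positive Lebesgue measure, then \eqref{eq:test} holds.
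\end{theorem}

No uniformity in $\theta$ is assumed, and the parameterisation is arbitrary subject to (C1). For instance, the set on which a given estimator has error $O_{P_\theta}(n^{-3/2}\log n)$ always has Wasserstein prior mass zero.

The bound on the densities cannot be dropped. The location family generated by a gamma distribution with shape $a<1$ is unimodal, satisfies (C1), and has $W=1$, but the sample minimum has error of order $n^{-1/a}$.

\subsection{Multi-parameter case}

Additional unknown parameters cannot improve the rate.

\begin{corollary}\label{cor:multi}
Let $\Theta\subset\R^d$ be a product of intervals. Suppose that each submodel obtained by fixing all coordinates except $\theta_i$ satisfies (C1) and (C2). If some estimator of $\theta_i$ has error $O_{P_{\btheta}}(r_n)$ for every $\btheta$ in a set of positive Lebesgue measure, then \eqref{eq:test} holds.
\end{corollary}

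Indeed, by Fubini's theorem, some line parallel to the $i$th axis meets that set in positive length, and Theorem \ref{th:lower} applies on this line.

\section{Examples}\label{sec:examples}

We now present two examples, which show that the bounds of Section \ref{sec:lower} are sharp.

\subsection*{The skew-symmetric family}

Let $f_0$ be a bounded, symmetric and unimodal pdf. Let $G$ be a continuous distribution function with $G(-x)=1-G(x)$. The associated skew-symmetric family is
\begin{equation}\label{eq:ss}
s_\alpha(x)=2f_0(x)G(\alpha x),\qquad \alpha\in\R .
\end{equation}
The skew-normal family corresponds to the standard normal choices $f_0=\phi$ and $G=\Phi$.

\begin{theorem}\label{th:skew}
Consider the family \eqref{eq:ss}.
\begin{itemize}
\item[(i)] If (C1) holds, there is $c>0$ such that $\int_\alpha^\infty\pi_W(t)\,dt\ge c\,\alpha^{-3/2}$ for all large $\alpha$. In particular, $\pi_W(\alpha)$ is not $o(\alpha^{-5/2})$.
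\item[(ii)] The skew-normal family satisfies (C1) and attains the order in (i). For this family, the exponent $3$ in \eqref{eq:mass} cannot be replaced by a smaller one, whatever the constant.
\end{itemize}
\end{theorem}

\subsection*{A log-concave family}

The skew-normal family becomes extremal as $|\alpha|\to\infty$. To match Theorem \ref{th:lower}, we need a family that is nearly extremal around every parameter value.

\begin{theorem}\label{th:example}
Let $r_n>0$ be a non-increasing sequence satisfying \eqref{eq:test}.
\begin{itemize}
\item[(i)] There is a family $\{f_\theta:\theta\in[0,1]\}$ of uniformly bounded log-concave pdfs, supported inside a common bounded interval, such that (C1) holds, $W(\theta)=1$ for every $\theta$, and, for some $C<\infty$ and all $n\ge1$,
\begin{equation}\label{eq:contract}
\sup_{\theta_0}\ \E_{\theta_0}\int|\theta-\theta_0|\,\pi_W(\theta\mid\bx)\,d\theta\ \le\ C r_n .
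\end{equation}
\item[(ii)] For every $d\ge1$, there is a model on $[0,1]^d$ whose WIM is $d^{-1}I_d$, which satisfies the conditions of Corollary \ref{cor:multi} in every coordinate with $m=d$, and for which \eqref{eq:contract} holds with the Euclidean norm.
\end{itemize}
\end{theorem}

By Jensen's inequality, the posterior mean also has risk at most $Cr_n$. Up to a reparameterisation and a change of units, the family in (i) has quantile function
\begin{equation}\label{eq:Q}
Q_t(u)=u+\frac{t}{20}(u^3-u)+\varepsilon\sum_{k=0}^\infty\Big\{b_k(t)\,u^{\lambda_k}-a_k(t)\,(1-u)^{\lambda_k}\Big\},\qquad t,u\in[0,1],
\end{equation}
where the exponents $\lambda_k$ grow geometrically.

The idea is as follows. A displacement of an end of the support by $1/n$ can be detected from the sample extremes. If only a mass of order $1/n$ takes part in the displacement, its Wasserstein cost is of order $n^{-3/2}$. The $k$th term in \eqref{eq:Q} moves the two ends while disturbing a mass of order $1/\lambda_k$. We choose the coefficients so that the pair of ends traces a planar curve of von Koch type. This curve can have dimension $3/2$ although $t\mapsto Q_t$ is continuously differentiable in $L^2(0,1)$.

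\section{Discussion}\label{sec:discussion}

We have characterised the non-increasing rates of estimation that are compatible with conditions (C1) and (C2). The answer is the same for every class of one-parameter models that lies between the uniformly bounded log-concave families and the families allowed by (C2). Since the lower bound applies to all estimators, no other prior can go beyond \eqref{eq:test} in these models. This is a statement about the class of models. We do not claim that the Wasserstein posterior is rate optimal in each of its members.

Two questions remain. The bound on the number of modes enters Theorem \ref{th:lower} only through the first inequality of Lemma \ref{lem:sum}, and we have not determined whether a bound on the total variation would suffice. Also, the model in Theorem \ref{th:example}(ii) has $d$ modes. A log-concave density has at most two jumps, so the exact test for log-concave models with $d\ge2$ parameters may be different.

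\section*{Appendix}

Throughout, $c$ and $C$ denote positive finite constants that may change from line to line.

\section*{Proof of Theorem \ref{th:mass}}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, $g_t=f_t*\phi_\sigma$, and $L=\int_\theta^{\theta'}\pi_W$. We first derive the smoothing estimate of \citet{luise} in the form that we need. By \eqref{eq:ce}, $g_t(y)$ is absolutely continuous in $t$, with $\partial_tg_t=-(v_tf_t)*\phi_\sigma'$. The Cauchy--Schwarz inequality gives
\[
(\partial_tg_t)^2/g_t\le(v_t^2f_t)*\{(\phi_\sigma')^2/\phi_\sigma\}.
\]
Integrating in $y$ yields $\|\partial_t\sqrt{g_t}\|_2\le\pi_W(t)/(2\sigma)$, and so $H(g_\theta,g_{\theta'})\le L/(2\sigma)$.

Next, $\|f_t-f_t(\cdot-y)\|_1\le V|y|$, so that $H(f_t,g_t)^2\le\|f_t-g_t\|_1\le V\sigma$. Consequently,
\[
H(f_\theta,f_{\theta'})\le\inf_{\sigma>0}\Big\{2\sqrt{V\sigma}+\frac{L}{2\sigma}\Big\}=3\Big(\frac{VL}{2}\Big)^{1/3},
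\]
which is \eqref{eq:mass}. \qed

\section*{Proof of Theorem \ref{th:lower}}

We compare each density locally with a function that has a single jump, and then sum the errors over all locations and scales. This use of local approximation numbers is in the spirit of \citet{jones}.

For a bounded open interval $J$, let $h_t(J)$ and $\underline h_t(J)$ be the essential supremum and infimum of $f_t$ on $J$. Define the relative oscillation
\[
\rho_t(J)=1-\underline h_t(J)/h_t(J),
\]
with $\rho_t(J)=1$ if $h_t(J)=0$. Let $e_t(J)$ be the minimum of $\int_J|f_t-s|$ over all step functions $s$ with at most one jump and with values in $[\underline h_t(J),h_t(J)]$. The minimum exists by compactness. For an interval $I$, let $3I$ be the concentric open interval of three times the length.

\begin{lemma}\label{lem:local}
Assume (C1) and (C2). Let $I$ be an interval of length $\ell$, let $J=3I$, and let $\theta<\theta'$. Omitting $J$ from the notation, put
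\[
p_t=\frac1\ell\int_J|v_t|f_t\,dx,\qquad
w=\frac1\ell\int_\theta^{\theta'}\Big(\int_Jv_t^2f_t\,dx\Big)^{1/2}dt,
\]
and
\[
R=\rho_\theta e_\theta+\rho_{\theta'}e_{\theta'}+\int_\theta^{\theta'}\rho_tp_t\,dt+w^2 .
\]
Then $\int_I(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2dx\le CR$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $a,b\ge0$, not both zero,
\begin{equation}\label{eq:elem}
(\sqrt a-\sqrt b)^2\le|a-b|\Big(1-\frac{\min(a,b)}{\max(a,b)}\Big).
\end{equation}
Let $s$ and $\tilde s$ be step functions attaining $e_\theta$ and $e_{\theta'}$. By \eqref{eq:elem}, $\int_I(\sqrt{f_\theta}-\sqrt s)^2\le\rho_\theta e_\theta$, and similarly for $\tilde s$. It is therefore enough to show that
\[
D:=\int_I(\sqrt s-\sqrt{\tilde s})^2dx\le CR .
\]
Put $S=e_\theta+e_{\theta'}+\int_\theta^{\theta'}p_t\,dt$. If $\psi$ is Lipschitz, vanishes outside $J$, and satisfies $0\le\psi\le1$ and $|\psi'|\le6/\ell$, then \eqref{eq:ce} gives, for all $t\in[\theta,\theta']$,
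\begin{equation}\label{eq:testfn}
\Big|\int\psi(s-\tilde s)\Big|,\quad\Big|\int\psi(s-f_t)\Big|,\quad\Big|\int\psi(\tilde s-f_t)\Big|\ \le\ 6S .
\end{equation}

\emph{Step 1: the $L^1$ distance.} The function $s-\tilde s$ has at most two jumps. Hence the left and right thirds of $J$ contain open intervals $J_-$ and $J_+$, of length $\ell/3$, on which it takes constant values $c_-$ and $c_+$. Tent functions on $J_\pm$ in \eqref{eq:testfn} give $|c_\pm|\le CS/\ell$.

Between $J_-$ and $J_+$, the function $s-\tilde s$ equals $c_-$ or $c_+$, except possibly on one interval $J_0$, where it equals a constant $c_0$. Let $\psi$ rise linearly from $0$ to $1$ on $J_-$, equal $1$ between $J_-$ and $J_+$, and fall linearly to $0$ on $J_+$. Then \eqref{eq:testfn} gives $|c_0||J_0|\le6S+3\ell\max|c_\pm|$. Thus
\begin{equation}\label{eq:L1}
\int_I|s-\tilde s|\,dx\le CS .
\end{equation}
Let $\rho=\inf\{\rho_t:t\in[\theta,\theta']\}$, and note that $\rho S\le R$. If $\rho\ge1/2$, then $D\le CS\le CR$ and the proof is complete. Otherwise, fix any $t_0\in[\theta,\theta']$ with $\rho_{t_0}<1/2$, and write $h=h_{t_0}>0$.

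\emph{Step 2: the relative difference.} Any value that $s$ takes on a subinterval of $I$ is also taken throughout one of the outer thirds of $J$, and the same is true of $\tilde s$. Apply \eqref{eq:testfn} with $t=t_0$ and a tent function on that third. This shows that $|s-h|$ and $|\tilde s-h|$ are at most $\tau h$ almost everywhere on $I$, where $\tau=\rho_{t_0}+CS/(\ell h)$. The last factor in \eqref{eq:elem}, evaluated at $(s,\tilde s)$, is then at most $\min(1,2\tau)$. By \eqref{eq:L1},
\begin{equation}\label{eq:D}
D\le C\rho_{t_0}S+C\min\{S,\ S^2/(\ell h)\}.
\end{equation}

\emph{Step 3: the size of $S$.} Let $\chi$ be the tent function of height one on $J$, so that $\int\chi^2=\ell$, and put $\mu(t)=\int\chi^2f_t$. By \eqref{eq:ce} and the Cauchy--Schwarz inequality,
\[
|\mu'(t)|\le\frac{2}{\ell}\sqrt{\mu(t)}\Big(\int_Jv_t^2f_t\Big)^{1/2}.
\]
Hence, on $[\theta,\theta']$, we have $\sqrt{\mu(t)}\le\sqrt{\mu(t_0)}+w\le B$, where $B=\sqrt{\ell h}+\sqrt R$.

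If $\rho_t<1/2$, then $\ell h_t\le2\mu(t)\le2B^2$. For such $t$, the Cauchy--Schwarz inequality and the bound $e_t\le3\ell\rho_th_t$ give
\[
p_t\le\frac{\sqrt6B}{\ell}\Big(\int_Jv_t^2f_t\Big)^{1/2},\qquad e_t\le\sqrt6B\sqrt{\rho_te_t}.
\]
These values of $t$ contribute at most $CB\sqrt R$ to $S$. The values with $\rho_t\ge1/2$ contribute at most $2R$. Therefore $S\le C(R+\sqrt{R\ell h})$.

If $\ell h\le R$, this gives $S\le CR$. If $\ell h>R$, it gives $S^2/(\ell h)\le CR$. In both cases \eqref{eq:D} yields $D\le C\rho_{t_0}S+CR$. Letting $\rho_{t_0}$ tend to $\rho$ completes the proof.
\end{proof}

For $j\ge0$, let $\mathcal D_j$ be the partition of $\R$ into dyadic intervals of length $2^{-j}$. Define
\[
\delta_j(t)=2^j\sum_{I\in\mathcal D_j}\rho_t(3I)\,e_t(3I),\qquad
\beta_j(t)=2^{j/2}\sum_{I\in\mathcal D_j}\rho_t(3I)\int_{3I}|v_t|f_t\,dx .
\]

\begin{lemma}\label{lem:sum}
Under (C2), there is an absolute constant $C$ such that
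\[
\sum_{j\ge0}\delta_j(t)\le Cm^2M,\qquad\sum_{j\ge0}\beta_j(t)^2\le CmM\,W(t).
\]
\end{lemma}

\begin{proof}
We omit $t$ from the notation. Let $B_z$ be the set of jump points of the indicator of $\{f>z\}$, ignoring null sets, so that $\#B_z\le2m$. By the coarea formula, the variation measure of $f$ is
\[
\nu=\int_0^M\sum_{x\in B_z}(\text{unit mass at }x)\,dz,\qquad\text{and}\qquad\nu(\R)\le2mM .
\]
For an open interval $J$ we have $\rho(J)h(J)\le\nu(J)$. We also have $h(J)\ge z$ whenever $J$ meets $B_z$.

For $y\in J$, consider the step function that jumps at $y$ and whose two values are the limits of $f$ at the ends of $J$, taken from inside. Its $L^1(J)$ distance from $f$ is at most $\int_J|x-y|\,\nu(dx)$. Integrating over $y$ gives $\nu(J)e(J)\le\iint_{J^2}|x-y|\,\nu(dx)\nu(dy)$. Therefore
\[
\rho(J)e(J)\le\int_0^M\!\!\int_0^M\sum_{x\in B_z\cap J}\ \sum_{y\in B_{z'}\cap J}\frac{|x-y|}{\max(z,z')}\,dz\,dz' .
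\]
Fix $x\ne y$. At each scale at most three intervals $3I$ contain both points, and none does unless $|I|>|x-y|/3$. The sum of $|x-y|/|I|$ over all such dyadic $I$ is thus at most $18$. Since $\int_0^M\!\int_0^Mdz\,dz'/\max(z,z')=2M$, we obtain $\sum_j\delta_j\le144\,m^2M$.

For the second inequality, put $\varphi_j=\sum_{I\in\mathcal D_j}\rho(3I)\mathbf 1_{3I}$. Then $0\le\varphi_j\le3$, and
\[
\int\varphi_jf\,dx\le3\cdot2^{-j}\sum_{I\in\mathcal D_j}\nu(3I)\le9\cdot2^{-j}\nu(\R).
\]
It follows that the Gram matrix of the functions $2^{j/2}\varphi_j$ in $L^2(f\,dx)$ has entries between $0$ and $27\nu(\R)2^{-|i-j|/2}$. Its row sums, and hence its operator norm, are at most $C\nu(\R)$. Since $\beta_j$ is the inner product of $2^{j/2}\varphi_j$ with $|v|$, we conclude that $\sum_j\beta_j^2\le C\nu(\R)\int v^2f$.
\end{proof}

We can now prove the theorem. Constants may depend on the model from here on.

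\emph{Reduction.} Restrict the model to a compact interval $[a,b]$ that meets the given set in positive measure, and project $\hat\theta_n$ onto $[a,b]$. Let $\xi(\theta)=\kappa^{-1}\int_a^\theta(1+\pi_W)$, with $\kappa$ chosen so that $\xi(b)=1$. The map $\xi$ is absolutely continuous and has a Lipschitz inverse. In the parameter $\xi$, equation \eqref{eq:ce} holds with $v/\xi'$ in place of $v$, and the information is $W/(\xi')^2\le\kappa^2$ almost everywhere.

At each $\theta$ where $\xi$ is differentiable, $|\xi(\theta')-\xi(\theta)|\le C_\theta|\theta'-\theta|$ for all $\theta'\in[a,b]$. So $\xi(\hat\theta_n)$ has error $O_P(r_n)$ on a set of values of $\xi$ of positive measure. We may therefore assume that $\Theta=[0,1]$ and that $W$ is essentially bounded.

\emph{The average Hellinger distance.} Sum Lemma \ref{lem:local} over $I\in\mathcal D_j$, with $\theta'=\theta+\Delta$. By the Cauchy--Schwarz inequality, the terms $w^2$ add up to at most $3\cdot4^j\Delta\int_\theta^{\theta+\Delta}W$. Integrating over $\theta$, we obtain, for $0<\Delta<1$,
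\begin{equation}\label{eq:avg}
\int_0^{1-\Delta}H(f_\theta,f_{\theta+\Delta})^2d\theta\le C\big(2^{-j}\bar\delta_j+2^{j/2}\Delta\,\bar\beta_j+4^j\Delta^2\big),
\end{equation}
where $\bar\delta_j=\int_0^1\delta_j(t)\,dt$ and $\bar\beta_j=\int_0^1\beta_j(t)\,dt$. By Lemma \ref{lem:sum} and Jensen's inequality, $\sum_j(\bar\delta_j+\bar\beta_j^2)<\infty$. Define
\[
\eta_j=\sum_{i\ge0}2^{-|i-j|/2}\big(2^{-i}+\bar\delta_i+\bar\beta_i^2\big),\qquad\Delta_j=2^{-3j/2}\eta_j^{1/2}.
\]
The sequence $\eta_j$ is positive and summable, it dominates $\bar\delta_j+\bar\beta_j^2$, and $2^{-1/2}\le\eta_{j+1}/\eta_j\le2^{1/2}$. For $\Delta=\Delta_j$, the right-hand side of \eqref{eq:avg} is at most $C2^{-j}\eta_j$.

\emph{Testing.} By hypothesis, for some integer $K$ the set
\[
A=\Big\{\theta:\ \sup_nP_\theta\big(|\hat\theta_n-\theta|>Kr_n\big)\le1/10\Big\}
\]
has positive measure $|A|$. For large $j$, continuity of translation in $L^1$ gives $|A\cap(A-\Delta_j)|\ge|A|/2$. By \eqref{eq:avg}, there is then a point $\theta$ such that $\theta$ and $\theta+\Delta_j$ both lie in $A$ and
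\[
H(f_\theta,f_{\theta+\Delta_j})^2\le\frac1{4n_j},\qquad\text{where } n_j=c\,2^j/\eta_j
\]
and $c$ does not depend on $j$.

For $n\le n_j$, the two laws of the sample are at Hellinger distance at most $1/2$. The probabilities that they assign to any event thus differ by at most $1/2$. If $\Delta_j>2Kr_n$, the event $\{|\hat\theta_n-\theta|\le Kr_n\}$ would have probability at least $9/10$ under one law and at most $1/10$ under the other. Hence $r_n\ge\Delta_j/(2K)$ for all $n\le n_j$.

Finally, $\sqrt2\le n_j/n_{j-1}\le2\sqrt2$. Consequently, for large $j$,
\[
\sum_{n_{j-1}<n\le n_j}\frac1{n^{5/2}r_n}\le\frac{C}{n_j^{3/2}\Delta_j}\le C\eta_j .
\]
Summing over $j$ proves \eqref{eq:test}. \qed

\section*{Proof of Theorem \ref{th:skew}}

\begin{itemize}
\item[(i)] Each $s_\alpha$ has total variation at most $6\sup f_0$. As $\alpha\to\infty$, $s_\alpha$ converges in $L^1$ to $s_\infty=2f_0\mathbf 1_{(0,\infty)}$. Choose $a>0$ with $f_0(a)>0$ and $G(-a)>0$. For $\alpha\ge1$,
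\begin{equation}\label{eq:skewH}
H(s_\alpha,s_\infty)^2\ge\int_{-a/\alpha}^0s_\alpha\,dx\ge\frac{2af_0(a)G(-a)}{\alpha}.
\end{equation}
Now apply \eqref{eq:mass} on $[\alpha,\alpha']$ and let $\alpha'\to\infty$.

\item[(ii)] The skew-normal density is positive, and $\partial_\alpha F(x\mid\alpha)=-2\phi(x)\phi(\alpha x)/(1+\alpha^2)$. As in Theorem 3 of \citet{lirubio}, this gives
\[
W(\alpha)=\frac{2}{(1+\alpha^2)^2}\int\phi(x)\frac{\phi(\alpha x)^2}{\Phi(\alpha x)}\,dx .
\]
Since $\phi^2/\Phi$ is bounded and integrable, $W(\alpha)\le C\min(1,|\alpha|^{-5})$. Hence (C1) holds and $\int_\alpha^\infty\pi_W\le C\alpha^{-3/2}$. By \eqref{eq:skewH}, an inequality of the form \eqref{eq:mass} with exponent $p$ would imply $\alpha^{-p/2}\le C\alpha^{-3/2}$ for large $\alpha$, which forces $p\ge3$. \qed
\end{itemize}

\section*{Proof of Theorem \ref{th:example}}

We start with the planar curve. At each stage of a von Koch construction we choose between a straight and a bent generator, a device also used by \citet{rohde}. Fix $q=2^{12}$.

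\begin{lemma}\label{lem:curve}
Let $r_n>0$ be non-increasing and satisfy \eqref{eq:test}. There are integers $N_k$, with $N_0=1$ and $q\le N_{k+1}/N_k\le q^2$, such that
\begin{equation}\label{eq:N}
\sum_kN_kq^{-3k/2}<\infty,\qquad\frac1{N_k}\le Cr_{q^{k+1}},\qquad\frac{N_j}{N_k}\le C(2q^{-3/2})^{k-j}\quad(j\le k).
\end{equation}
Moreover, there is a continuous curve $\gamma:[0,1]\to\R^2$, with $|\gamma|\le1$, such that for all $k\ge0$,
\begin{align}
|\gamma(t)-\gamma(t')|&\le2q^{-k}&&\text{if }|t-t'|\le1/N_k,\label{eq:up}\\
|\gamma(t)-\gamma(t')|&\ge c\,q^{-k}&&\text{if }|t-t'|>2/N_k.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
\emph{The integers.} Put $u_k=q^{-3k/2}/r_{q^{k+1}}$. Since $r_n$ is non-increasing, $u_k$ is at most a constant times the part of the series \eqref{eq:test} with $q^{k+1}\le n<q^{k+2}$. So $\sum u_k<\infty$. The sequence $U_k=\sum_{j\ge0}2^{-|k-j|}u_j$ is also summable, with $U_k\ge u_k$ and $1/2\le U_{k+1}/U_k\le2$.

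Write $y_k=N_kq^{-3k/2}/U_k$, and define recursively
\[
N_{k+1}=\begin{cases}(q+q^2/32)N_k&\text{if }y_k<y_0,\\ qN_k&\text{if }y_k\ge y_0.\end{cases}
\]
Note that $(q+q^2/32)q^{-3/2}=2+1/64$ and $q\cdot q^{-3/2}=1/64$. Thus $y_{k+1}/y_k$ lies in $[1,5]$ in the first case, and in $[1/128,1/32]$ in the second. By induction, $y_0/128\le y_k\le5y_0$. The three statements in \eqref{eq:N} now follow from the three properties of $U_k$.

\emph{The generators.} Let $K=\{(x,y):2|y|\le\min(x,1-x)\}$. This is a rhombus of diameter one. The rhombus of a segment is the similar copy of $K$ that has the segment as its long diagonal. The rhombi of two distinct edges of $\mathbb Z^2$ can meet only at a common endpoint. By compactness and periodicity, the rhombi of edges with no common endpoint are at distance at least some $c>0$.

We use two self-avoiding paths in $q^{-1}\mathbb Z^2$ from $(0,0)$ to $(1,0)$. The first is straight and has $q$ edges. The second also moves to the right, but at each abscissa $3/8+i/q$, $0\le i<q/4$, it crosses vertically from one of the lines $y=0$ and $y=1/8$ to the other. Since $q/4$ is even, it ends on $y=0$. It has $q+q^2/32$ edges.

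Each edge of either path lies on the long diagonal of $K$, or in the box $[3/8,5/8]\times[0,1/8]$, whose $1/q$-neighbourhood is contained in $K$. In both cases, the rhombus of the edge is contained in $K$.

\emph{The curve.} Let $\Gamma_0$ be the segment from $(0,0)$ to $(1,0)$. Obtain $\Gamma_{k+1}$ by replacing each edge of $\Gamma_k$ with a similar copy of the generator that has $N_{k+1}/N_k$ edges. Each copy stays inside the rhombus of the edge that it replaces. By induction, $\Gamma_k$ is therefore a self-avoiding path in $q^{-k}\mathbb Z^2$ with $N_k$ edges.

Parameterise each $\Gamma_k$ on $[0,1]$ at constant speed. Since the rhombi are nested, these maps converge uniformly to a curve $\gamma$ that sends $[(i-1)/N_k,i/N_k]$ into the rhombus of the $i$th edge of $\Gamma_k$. If $|t-t'|\le1/N_k$, the corresponding edges can be taken equal or consecutive, which gives \eqref{eq:up}. If $|t-t'|>2/N_k$, they have no common endpoint, which gives \eqref{eq:low}.
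\end{proof}

\emph{Step 1: the coefficients.} Set $\gamma(t)=\gamma(1)$ for $t>1$, and define $\gamma_{-1}=0$ and $\gamma_k(t)=N_k\int_t^{t+1/N_k}\gamma$ for $k\ge0$. These functions are continuously differentiable. By \eqref{eq:up}, $|\gamma_k-\gamma|\le2q^{-k}$ and $|\gamma_k'|\le2q^{-k}N_k$ for $k\ge0$. Put
\[
(a_k,b_k)=\gamma_k-\gamma_{k-1}+4q^{1-k}(1,1),\qquad\lambda_k=4N_kq^{-k/2}.
\]
The $\lambda_k$ are integers, with $\lambda_0=4$ and $\lambda_{k+1}\ge64\lambda_k$. Since $q^{-k}N_k$ is non-decreasing,
\begin{equation}\label{eq:ab}
0\le a_k,b_k\le8q^{1-k},\qquad|a_k'|,|b_k'|\le\omega_k:=4q^{-k}N_k .
\end{equation}
Both $\lambda_k(a_k+b_k)$ and $\omega_k^2/\lambda_k$ are at most $CN_kq^{-3k/2}$, which is summable by \eqref{eq:N}.

Define $Q_t$ by \eqref{eq:Q}, with $\varepsilon>0$ so small that $\varepsilon\sum_k\lambda_k(a_k+b_k)\le1/10$ for all $t$. On compact subsets of $0<u<1$, the series may be differentiated term by term, once in $t$ and any number of times in $u$. Since $\sum_k(a_k,b_k)-\gamma$ is constant, the pair $Z(t)=(Q_t(0),Q_t(1))$ satisfies
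\begin{equation}\label{eq:ends}
|Z(t)-Z(t')|=\varepsilon|\gamma(t)-\gamma(t')| .
\end{equation}

\emph{Step 2: log-concavity.} Primes on $Q_t$ and $T$ denote derivatives in $u$. We have $Q_t'=\kappa+T$, where $\kappa=1-t/20$ and $0\le T\le3/20+1/10=1/4$. So $Q_t$ is the quantile function of a pdf $f_t$ that takes values in $[4/5,20/19]$ on its support $[Q_t(0),Q_t(1)]$. These supports are uniformly bounded.

The function $T$ is a sum of non-negative multiples of $u^p$ and $(1-u)^p$ with $p\ge2$. Each such term $g$ satisfies $(g')^2\le2gg''$. By the Cauchy--Schwarz inequality, $(T')^2\le2TT''$. Therefore
\[
\Big(\frac1{Q_t'}\Big)''=\frac{2(T')^2-(\kappa+T)T''}{(Q_t')^3}\le\frac{(3T-\kappa)T''}{(Q_t')^3}\le0 .
\]
Differentiating $f_t(Q_t(u))=1/Q_t'(u)$ shows that $(\log f_t)'(Q_t(u))=(1/Q_t')'(u)$. The right-hand side is non-increasing, so $f_t$ is log-concave.

\emph{Step 3: the Wasserstein information.} By the implicit function theorem, $v_t(Q_t(u))=\partial_tQ_t(u)$ for all $t$ and all $0<u<1$. Thus $W(t)=\int_0^1(\partial_tQ_t)^2du$. The growth of $\lambda_k$ gives
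\[
\int_0^1\Big(\sum_k\omega_ku^{\lambda_k}\Big)^2du=\sum_{j,k}\frac{\omega_j\omega_k}{\lambda_j+\lambda_k+1}
\le\sum_{j,k}8^{-|j-k|}\frac{\omega_j\omega_k}{\sqrt{\lambda_j\lambda_k}}\le C\sum_k\frac{\omega_k^2}{\lambda_k}<\infty .
\]
Hence $|\partial_tQ_t-(u^3-u)/20|$ is bounded by $\varepsilon$ times a fixed function in $L^2(0,1)$. By dominated convergence, $W$ is continuous. After reducing $\varepsilon$ if necessary, $W$ is also positive on $[0,1]$.

For smooth $\psi$, equation \eqref{eq:ce} follows by differentiating $\int\psi f_t\,dx=\int_0^1\psi(Q_t)\,du$. It extends to bounded Lipschitz $\psi$ by mollification. So (C1) holds.

\emph{Step 4: nearby densities.} We claim that
\begin{equation}\label{eq:tv}
\|f_t-f_{t'}\|_1\le Cq^{-k}\qquad\text{if }|t-t'|\le1/N_k .
\end{equation}
Put $D=Q_{t'}-Q_t$ and $\tilde Q_s=Q_t+sD$, for $0\le s\le1$. The argument of Step 2 applies to $\tilde Q_s$. Thus $1/\tilde Q_s'$ is concave with values in $[4/5,20/19]$, and so has uniformly bounded variation. For smooth $\psi$ with $|\psi|\le1$, integration by parts gives
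\[
\Big|\frac{d}{ds}\int_0^1\psi(\tilde Q_s)\,du\Big|=\Big|\int_0^1(\psi\circ\tilde Q_s)'\,\frac{D}{\tilde Q_s'}\,du\Big|\le C\Big(\sup|D|+\int_0^1|D'|\,du\Big).
\]
We integrate over $s$ and take the supremum over $\psi$. Each of $u^{\lambda_j}$ and $(1-u)^{\lambda_j}$ has supremum one and variation one on $[0,1]$, so \eqref{eq:ab} yields
\[
\|f_t-f_{t'}\|_1\le C\Big(\frac1{N_k}+\sum_{j\le k}q^{-j}\frac{N_j}{N_k}+\sum_{j>k}q^{-j}\Big).
\]
By \eqref{eq:N}, the middle sum is at most $Cq^{-k}\sum_{i\ge0}(2q^{-1/2})^i$. Since $N_k\ge q^k$, this proves \eqref{eq:tv}.

\emph{Step 5: a preliminary estimator.} Given $n$, let $k$ satisfy $q^k\le n<q^{k+1}$. Put $\hat Z=(\min_ix_i,\max_ix_i)$, and let $\hat t$ be the smallest minimiser of $|Z(\cdot)-\hat Z|$ on $[0,1]$. Then $|Z(\hat t)-Z(t)|\le2|\hat Z-Z(t)|$. Also, $P_t(|\hat Z-Z(t)|\ge y)\le2e^{-ny/2}$, because $f_t\ge4/5$ on its support.

For $s\ge2$, let $i\ge0$ be the largest integer with $2q^{2i}\le s$, and consider the event $N_k|\hat t-t|>s$. If $i>k$, this event is empty, since $N_k\le q^{2k}$. Otherwise it implies $|\hat t-t|>2/N_{k-i}$. By \eqref{eq:low} and \eqref{eq:ends}, it then implies $|\hat Z-Z(t)|\ge cq^{i-k}$. Since $nq^{i-k}\ge q^i\ge c\sqrt s$, we obtain
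\begin{equation}\label{eq:tail}
P_t\big(N_k|\hat t-t|>s\big)\le Ce^{-c\sqrt s}.
\end{equation}
After enlarging $C$, this holds for all $s>0$, uniformly in $t$ and $n$.

\emph{Step 6: the posterior.} We follow the testing argument of \citet{lecam}. Let $\Pi$ be the normalised Wasserstein prior, whose density is bounded above and below by Step 3. The marginal likelihood is finite. It is also almost surely positive under each $t_0$, because the sample lies inside the support of $f_t$ for all $t$ near $t_0$.

Fix $t_0$, $s>0$ and an integer $i\ge0$. Define
\[
A=\{t:N_k|t-t_0|>s\},\qquad U=\{t:|t-t_0|\le1/N_{k+i}\},\qquad B=\{\bx:N_k|\hat t-t_0|\le s/2\}.
\]
We have $\Pi(U)\ge cq^{-2i}/N_k$. By \eqref{eq:tv}, the laws of $\bx$ under $t_0$ and under any $t\in U$ are within total variation distance $Cnq^{-k-i}\le Cq^{-i}$. Therefore
\begin{align*}
\E_{t_0}\Pi(A\mid\bx)&\le P_{t_0}(B^c)+Cq^{-i}+\frac1{\Pi(U)}\int_U\E_t\big[\mathbf 1_B\,\Pi(A\mid\bx)\big]\,\Pi(dt)\\
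&\le P_{t_0}(B^c)+Cq^{-i}+\frac1{\Pi(U)}\int_AP_t(B)\,\Pi(dt).
\end{align*}
The second line follows by extending the integral from $U$ to $[0,1]$ and applying Bayes' theorem.

If $t\in A$, the event $B$ implies $|\hat t-t|>|t-t_0|/2$. By \eqref{eq:tail}, the last integral is thus at most $CN_k^{-1}\int_s^\infty e^{-c\sqrt z}dz$. Applying \eqref{eq:tail} also to $P_{t_0}(B^c)$, we find $c_1>0$ such that
\[
\E_{t_0}\Pi(A\mid\bx)\le Cq^{-i}+Cq^{2i}e^{-c_1\sqrt s}.
\]
Choose the largest $i$ with $q^{3i}\le e^{c_1\sqrt s}$. The right-hand side is then at most $Ce^{-c_1\sqrt s/3}$. Integrating over $s$ and using \eqref{eq:N}, we obtain, uniformly in $t_0$,
\[
\E_{t_0}\int|t-t_0|\,\Pi(dt\mid\bx)\le\frac C{N_k}\le Cr_{q^{k+1}}\le Cr_n .
\]

To finish part (i), put $L=\int_0^1\sqrt W$, use the parameter $\theta=L^{-1}\int_0^t\sqrt W$, and divide the observations by $L$. The Wasserstein information becomes identically one. The posterior transforms by the change of variable, which is continuously differentiable and bi-Lipschitz. This proves \eqref{eq:contract}.

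\emph{Step 7: several parameters.} The sequence $r_{2dn}$ also satisfies \eqref{eq:test}. Let $f_\theta$ be the family that part (i) provides for this sequence, and let $b$ exceed the length of an interval that contains all of its supports. Define
\[
f_{\btheta}(x)=\frac1d\sum_{i=1}^df_{\theta_i}(x-ib),\qquad\btheta\in[0,1]^d .
\]
The components occupy disjoint known intervals. The function $-\partial_{\theta_i}F/f_{\btheta}$ equals $v_{\theta_i}(x-ib)$ on the support of the $i$th component, and vanishes on the other supports. Hence the WIM is $d^{-1}I_d$, and each coordinate submodel satisfies (C1) and (C2) with $m=d$.

The prior is flat, so the posterior is the product of the one-parameter posteriors based on the $n_i$ observations in each interval. Here $n_i$ is binomial with parameters $n$ and $1/d$. Conditionally on any value $n_i\ge n/(2d)$, the expected posterior error in $\theta_i$ is at most $Cr_{2dn_i}\le Cr_n$. The remaining values of $n_i$ have total probability at most $e^{-cn}$. This is $O(r_n)$, because \eqref{eq:test} implies $r_n\ge cn^{-5/2}$. Summing over $i$ proves part (ii). \qed

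\begin{thebibliography}{99}

\bibitem[Beckert and McFadden(2010)]{beckert}
W. Beckert and D.~L. McFadden. Maximal uniform convergence rates in parametric estimation problems. \emph{Econometric Theory}, 26:469--500, 2010.

\bibitem[Bogachev et~al.(2018)]{bogachev}
V.~I. Bogachev, E.~D. Kosov, and G.~I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \emph{Transactions of the American Mathematical Society}, 370:4401--4432, 2018.

\bibitem[Cinti and Otto(2016)]{cinti}
E. Cinti and F. Otto. Interpolation inequalities in pattern formation. \emph{Journal of Functional Analysis}, 271:3348--3392, 2016.

\bibitem[Dette et~al.(2018)]{dette}
H. Dette, C. Ley, and F.~J. Rubio. Natural (non-)informative priors for skew-symmetric distributions. \emph{Scandinavian Journal of Statistics}, 45:405--420, 2018.

\bibitem[Garc\'ia Trillos et~al.(2025)]{garcia}
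N. Garc\'ia Trillos, A.~Q. Jaffe, and B. Sen. Wasserstein--Cram\'er--Rao theory of unbiased estimation. arXiv:2511.07414, 2025.

\bibitem[Ibragimov and Has'minskii(1981)]{ih}
I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem[Jones(1990)]{jones}
P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Inventiones Mathematicae}, 102:1--15, 1990.

\bibitem[Le~Cam(1973)]{lecam}
L. Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{The Annals of Statistics}, 1:38--53, 1973.

\bibitem[Li and Rubio(2022)]{lirubio}
W. Li and F.~J. Rubio. On a prior based on the Wasserstein information matrix. arXiv:2202.03217, 2022.

\bibitem[Li and Zhao(2019)]{lizhao}
W. Li and J. Zhao. Wasserstein information matrix. arXiv:1910.11248, 2019.

\bibitem[Luise and Savar\'e(2019)]{luise}
G. Luise and G. Savar\'e. Contraction and regularizing properties of heat flows in metric measure spaces. arXiv:1904.09825, 2019.

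\bibitem[Nishimori and Matsuda(2025)]{nishimori}
H. Nishimori and T. Matsuda. On the attainment of the Wasserstein--Cramer--Rao lower bound. arXiv:2506.12732, 2025.

\bibitem[Rohde(2001)]{rohde}
S. Rohde. Quasicircles modulo bilipschitz maps. \emph{Revista Matem\'atica Iberoamericana}, 17:643--659, 2001.

\bibitem[Rubio and Liseo(2014)]{rubioliseo}
F.~J. Rubio and B. Liseo. On the independence Jeffreys prior for skew-symmetric models. \emph{Statistics \& Probability Letters}, 85:91--97, 2014.

\bibitem[Shemyakin(2014)]{shemyakin}
A. Shemyakin. Hellinger distance and non-informative priors. \emph{Bayesian Analysis}, 9:923--938, 2014.

\end{thebibliography}

\end{document}
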